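# A Computational–Statistical Gap in Learning to Control Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Osband and Van Roy bound the regret of posterior sampling for reinforcement learning (PSRL) by a multiple of $K^*\sigma\sqrt T$, where $K^*$ is the Lipschitz constant of the future value, $\sigma$ is the noise level and $T$ is the number of steps. We show that this bound can be far too large for PSRL and still be unimprovable in polynomial time. Our examples are stable, fully observed, $n$-dimensional linear systems with a truncated Gaussian prior, known smooth noise and closed-form planning. With quadratic costs, PSRL has regret polylogarithmic in $T$. Under the learning with errors assumption, the best regret of a polynomial-time algorithm on the same problem is $\Theta(n^{3/2}\sqrt T)$. With a bounded Lipschitz reward, PSRL again has polylogarithmic regret, but every polynomial-time algorithm has linear regret until $T=(K^*)^2/\mathrm{poly}(n)$. Linear dependence on $K^*$ is therefore optimal for efficient algorithms.

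## 1 Introduction

We study an agent that learns to control an unknown Markov decision process (MDP) and is judged by its regret. A model-based agent has two computational tasks: inferring a model from data, and planning in that model. PSRL [2, 3] performs the first by drawing a model from the posterior.

Osband and Van Roy [1] analyze PSRL for general model classes. The cost of learning the transitions in their bound is $\tilde O(\mathbb E[K^*]\sigma\sqrt{d_Kd_ET})$, where $d_K$ and $d_E$ are the Kolmogorov and eluder dimensions. Their main application is linear-quadratic control. The analysis uses least squares, so the noise enters only through its sub-Gaussian parameter $\sigma$. The algorithm uses the entire likelihood, and might do much better. They suggest that PSRL gains from not being tied to its analysis, and they leave the cost of sampling the posterior unresolved.

For Gaussian noise much more is now known. The Lipschitz constant can be removed [5, 6, 7]. In linear-quadratic control, least squares with certainty equivalence attains $\tilde O(\sqrt T)$ regret in polynomial time [8]. When the state and action dimensions are of order $n$, its rate $\tilde O(n^{3/2}\sqrt T)$ is optimal among all algorithms [9, 10]. Gaps between efficient and unrestricted reinforcement learning have been found in richer settings: linear value functions [11], block MDPs [12] and rich-observation MDPs built from lattice problems [13].

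In this paper we multiply the Gaussian noise density by a fast periodic ripple. PSRL uses the ripple to predict transitions very accurately. An efficient agent cannot detect the ripple, although it knows the noise law and chooses the controls. To our knowledge, this gives the first computational–statistical gap for regret in fully observed linear-quadratic control. It also shows that, for general sub-Gaussian noise, efficient algorithms cannot reduce the power of $K^*$ in [1].

The closest earlier work concerns independent samples. Continuous learning with errors hides periodic structure inside a Gaussian [16] and makes periodic neurons hard to learn [18]. We borrow from [17] the use of discrete Gaussian sampling to lift modular samples to real ones. Regression with lattice-valued noise is studied in [19, 20], and posterior sampling is shown to be hard for diffusion priors in [21]. In a controlled system each response is the next regressor, and the learner influences both. Our reduction handles this by storing two consecutive cryptographic samples in different digits of one state.

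## 2 Problem formulation

We consider $T$ steps, divided into episodes of length $\tau\ge2$, with $\tau$ dividing $T$. Episode $k$ starts at time $t_k=(k-1)\tau+1$ from a fresh state drawn from $N(0,I_n)$. After taking action $a_t$ in state $s_t$, the agent observes
$$s'_t=As_t+Ba_t+\xi_t .$$
Within an episode, $s_{t+1}=s_t'$. The reward function and the noise law are known. The Bayesian regret $\mathrm{BR}(T,\pi)$ is the expected total reward of the optimal policy minus that of algorithm $\pi$, averaged over the prior. Algorithms may adapt within episodes. PSRL draws parameters from the posterior before each episode and follows their optimal policy.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s^{(j)}$ for the $j$th coordinate of $s$. The letter $C$ denotes absolute constants.

**Noise.** Let $\gamma$ be the standard normal density and let $\chi(x)=1+\cos2\pi x$. For an integer $\omega\ge2$, the coordinates of $\xi_t$ are independent with density
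$$\nu_\omega(z)=\frac{\gamma(z)\chi(\omega z)}{1+\zeta},\qquad \zeta=e^{-2\pi^2\omega^2}.$$
This law is symmetric and $1$-sub-Gaussian for every $\omega$ (Lemma 1). Throughout, $L=\log(n\omega T)$.

**Prior.** Write $\theta=[A\ B]\in\mathbb R^{n\times3n}$, and let
$$\theta_0=[\tfrac12I\ \ I\ \ 0],\qquad \Theta=\{\theta:\|\theta-\theta_0\|\le0.1\},\qquad \lambda=10^4n .$$
The prior $\phi$ gives $\theta-\theta_0$ independent $N(0,1/\lambda)$ entries, conditioned on $\theta\in\Theta$. The conditioning removes probability $e^{-\Omega(n)}$, by the standard bound on the norm of a Gaussian matrix.

**Two systems.**

- The *quadratic system* has $\theta\sim\phi$, actions in $\mathbb R^{2n}$, and reward $-\|s\|^2-\|a\|^2$.
- The *periodic system* has $A$ drawn from its marginal under $\phi$, the known matrix $B=e_1$, actions in $[-1,1]$, and reward $r(s)=\frac12(1+\cos2\pi\omega s^{(1)})$.

**Computation.** In asymptotic statements $n\to\infty$. The integers $T,\tau,\omega$ are computable in time $\mathrm{poly}(n)$, and $T$ and $\log\omega$ are polynomially bounded. An algorithm is *efficient* if it runs in randomized time $\mathrm{poly}(n)$, reading the digits of its observations as needed.

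Let $\psi$ be the law of an $N(0,n)$ variable rounded to the nearest integer.

**Assumption (Learning with errors, LWE).** Let $q\ge n^2$ be any polynomially bounded, efficiently computable sequence of primes. Draw a secret $v\sim\psi^n$. Consider polynomially many samples $(c,\langle v,c\rangle+e\bmod q)$, with $c$ uniform on $\mathbb Z_q^n$ and $e\sim\psi$. Every efficient algorithm distinguishes these from uniform samples with advantage at most $n^{-g(n)}$, for some $g(n)\to\infty$.

This is the usual decision problem in normal form [15]. Regev [14] gives a quantum reduction to it from approximating worst-case lattice problems within polynomial factors.

## 3 Main results

**Theorem 1 (Regret in linear-quadratic control).** In the quadratic system:

(a) PSRL satisfies $\mathrm{BR}(T,\pi^{PS})\le Cn^2L^2\big(n+\tau+\sqrt T/\omega\big)$.

(b) Assume LWE. If $T\ge n^4$ and $\omega\ge n^5\sqrt T$, then every efficient algorithm satisfies, for all large $n$,
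$$\mathrm{BR}(T,\pi)\ge n^{3/2}\sqrt T/200 .$$

(c) If $T\ge n^4$, an efficient algorithm satisfies $\mathrm{BR}(T,\pi)\le Cn^{3/2}\sqrt T$.

For example, take $\tau\le n$ and $\omega=2^{\lceil\log_2n\rceil^2}$. These systems do not depend on $T$. For every polynomial $T\ge n^4$, PSRL has regret $O(n^3\log^4n)$, while the best efficient regret is $\Theta(n^{3/2}\sqrt T)$.

Planning here is a Riccati recursion, so the whole difficulty lies in inference. No efficient approximation to the posterior can preserve the regret of PSRL. The theorem concerns the standard problem, without the projection used in [1] to bound the state. Parts (b) and (c) also cover a single trajectory, $\tau=T$.

The constant $K^*$ of [1] is the Lipschitz constant of the expected optimal value of the next state, as a function of that state's mean.

**Theorem 2 (Regret with a Lipschitz reward).** The periodic system has $\omega\le K^*\le4\omega$, and:

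(a) PSRL satisfies $\mathrm{BR}(T,\pi^{PS})\le C(\tau+nL^2)$.

(b) Assume LWE. If $\omega\ge n^5\sqrt T$, then every efficient algorithm satisfies $\mathrm{BR}(T,\pi)\ge T/10$ for all large $n$.

(c) An efficient algorithm satisfies $\mathrm{BR}(T,\pi)\le CK^*n\sqrt T$.

Efficient learning therefore begins at $T=(K^*)^2$, up to powers of $n$. This is also where the bound of [1] first becomes nontrivial.

**Corollary 1 (The power of $K^*$ is optimal in polynomial time).** Assume LWE, and fix $\delta\in(0,1)$ and $b>0$. No algorithm running in time $\mathrm{poly}(n,T,\log\omega)$ satisfies
$$\mathrm{BR}(T,\pi)\le(n\log T)^b\big((K^*)^{1-\delta}\sqrt T+K^*\big)$$
on all periodic systems with $\tau=2$.

*Proof.* Take $T=4n^{2c}$ and $\omega=n^5\sqrt T$. For a large enough integer constant $c$, the right side is $o(T)$. This contradicts Theorem 2(b). ∎

The linear class in [1] has bounded features. To meet that requirement, replace $As$ by $As\,\mathbb 1\{\|s\|\le n\}$ in the periodic system. This leaves $K^*$ unchanged and alters a trajectory with probability at most $Te^{-\Omega(n)}$. Corollary 1 thus holds within that class.

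## 4 Indistinguishability from Gaussian noise

We show that a very small random change to $A$ hides the ripple from every efficient controller.

**Definition 1 (Tester).** A tester is an efficient algorithm that chooses $A$ and $B$ of norm at most $2$, controls a system for $T$ steps, and then accepts or rejects. If the *energy* $\sum_{u\le t}\|s_u\|^2$ exceeds $n^2T$, the interaction is aborted before the transition out of $s_t$.

**Theorem 3 (The ripple cannot be detected).** Assume LWE and $\omega\ge n^5\sqrt T$. There is a random matrix $D$, independent of the tester and hidden from it, with $\|D\|_F\le n^{-2}T^{-1/2}$ with probability $1-o(1)$, such that the following holds. The acceptance probabilities of every tester differ by $o(1)$ between:

- the *Gaussian world*, with matrices $(A,B)$ and noise $N(0,I)$;
- the *ripple world*, with matrices $(A+D,B)$ and noise $\nu_\omega^{\otimes n}$.

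*Proof.* Let $q$ be the least prime that is at least $n^4\sqrt T$, and put $h=q/\omega\le2/n$. Let $U$ be an $n\times n$ matrix with independent entries from $\psi$, and set $D=U/q$.

Consider $2T$ pairs $(c,b)\in\mathbb Z_q^n\times\mathbb Z_q^n$ with $c$ uniform. Either every $b$ is uniform, or every $b$ equals $Uc+e$ with a fresh $e\sim\psi^n$. Switching one row of $U$ at a time shows that these cases are indistinguishable under LWE. With probability $1-o(1)$, all entries of $U$ and of the errors have magnitude at most $n$. This gives the bound on $\|D\|_F$.

*The simulator.* Given a mean $\mu\in\mathbb R^n$ and a phase $f\in[0,1)^n$, we generate a state $s$ as follows. Take an unused pair $(c,b)$. Independently for each $j$, draw
$$s^{(j)}\in\frac{c^{(j)}+f^{(j)}}{\omega}+h\mathbb Z\quad\text{with probability proportional to }\gamma(s^{(j)}-\mu^{(j)}).$$
Privately attach $b$ to this state. By construction,
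$$\omega s\equiv c+f\pmod q.\tag{1}$$

For an initial state, use $\mu=0$ and a uniform phase. For the successor of $(s,a)$, where $b$ is attached to $s$, use the mean $\mu=As+Ba$ and the phase
$$\omega\mu+b/q+w\pmod1 ,$$
where the coordinates of $w$ are independent with density $\chi$ on $[0,1)$.

Condition on the past and on this $b$. The successor uses a fresh uniform $c$, so its $j$th coordinate, reduced modulo $h$, has density $x\mapsto h^{-1}\chi(\omega x-\omega\mu^{(j)}-b^{(j)}/q)$. Hence the coordinates of $s'-\mu$ are independent, with densities
$$\frac{\gamma(z)\,\chi(\omega z-b^{(j)}/q)}{\vartheta(z)},\qquad \vartheta(z)=h\sum_{k\in\mathbb Z}\gamma(z+kh).\tag{2}$$
Poisson summation gives $\vartheta(z)=\sum_ke^{-2\pi^2k^2/h^2}\cos(2\pi kz/h)=1+O(e^{-n^2})$, uniformly in $z$. The coordinates of an initial state have density $\gamma/\vartheta$.

*Uniform pairs.* The vector $b$ attached to a state is independent of everything the tester has seen so far. The average of $\chi(x-b^{(j)}/q)$ over $b^{(j)}\in\mathbb Z_q$ is $1$, so (2) averages to $\gamma/\vartheta$. The simulation is within total variation $o(1)$ of the Gaussian world.

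*LWE pairs.* Condition on $U$ and the errors, with all entries bounded by $n$. By (1), a state $s$ determines its own $c$ and $f$, and hence $b=Uc+e$. Since $U$ has integer entries,
$$\omega Ds\equiv\frac{U(c+f)}q\equiv\frac bq+\frac{Uf-e}q\pmod1 .$$
In the ripple world, the $j$th coordinate of $s'-\mu$ therefore has density
$$\frac{\gamma(z-\alpha)\,\chi(\omega z-b^{(j)}/q-\delta)}{1+\zeta},\tag{3}$$
where $\alpha=(Ds)^{(j)}$ satisfies $|\alpha|\le n^{3/2}\|s\|/q$, and $|\delta|\le2n^2/q$.

The function $\sqrt{\chi(x)}=\sqrt2\,|\cos\pi x|$ is bounded by $\sqrt2$ and is $5$-Lipschitz. Also $\|\sqrt{\gamma(\cdot-\alpha)}-\sqrt\gamma\|_{L^2}\le|\alpha|/2$. So the square roots of (2) and (3) are at $L^2$ distance at most
$$|\alpha|+5|\delta|+O(e^{-n^2}).\tag{4}$$
Sum the squares over coordinates and generated states. By the energy limit, on every path the total is at most
$$\frac{Cn\,(n^3\cdot n^2T+n^4T)}{q^2}+O(nTe^{-n^2})=O(n^{-2}).$$

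For two densities, the affinity $\int\sqrt{pp'}$ equals $1-\frac12\|\sqrt p-\sqrt{p'}\|_{L^2}^2$. If the conditional affinities of two processes fall short of $1$ by a total of at most $\epsilon$ on every path, their joint affinity is at least $1-\epsilon$. This follows by backward induction from $(1-x)(1-y)\ge1-x-y$. Their total variation distance is then at most $\sqrt{2\epsilon}$. Thus the simulation is within $o(1)$ of the ripple world.

*Efficiency.* One-dimensional discrete Gaussians can be sampled by rejection. The tester reads polynomially many digits. Keeping polynomially many more digits of all real quantities, including $A$ and $B$, changes the law of what it reads by an exponentially small amount, by the estimate used for (4). A tester that separates the two worlds would therefore contradict LWE. ∎

The prior absorbs $D$. Comparing two Gaussians with equal covariance, if $\theta\sim\phi$ then
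$$\mathrm{TV}\big(\mathrm{law}(\theta+[D\ \ 0]),\,\phi\big)\le\sqrt\lambda\,n^{-2}T^{-1/2}+o(1)=o(1).\tag{5}$$
So the secret $U$ need not be built into the prior. It can be placed in the low digits of a Gaussian matrix.

## 5 Confidence sets

We now show what the ripple reveals when computation is unrestricted.

**Lemma 1 (Properties of the noise).** The law $\nu_\omega$ is $1$-sub-Gaussian and has variance in $[\frac12,1]$. It satisfies $\kappa:=\mathbb E\cos2\pi\omega\xi\ge\frac12$. Its characteristic function satisfies $|\hat\nu(y)|\le e^{-\min(1,y^2)/4}$.

*Proof.* With $\Omega=2\pi\omega\ge4\pi$,
$$(1+\zeta)\hat\nu(y)=e^{-y^2/2}+\tfrac12e^{-(y-\Omega)^2/2}+\tfrac12e^{-(y+\Omega)^2/2}=e^{-y^2/2}(1+\zeta\cosh\Omega y).$$
The moment generating function is $e^{y^2/2}(1+\zeta\cos\Omega y)/(1+\zeta)\le e^{y^2/2}$. The variance is $1-\zeta\Omega^2/(1+\zeta)$, and $\kappa=\hat\nu(\Omega)\ge\frac12$.

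For $|y|\le1$, use $\zeta(\cosh\Omega y-1)\le y^2\zeta\cosh\Omega\le y^2/4$. For $|y|\ge1$, at most one of the three Gaussian terms exceeds $e^{-\Omega^2/8}$, so $\hat\nu(y)\le e^{-1/2}+2e^{-\Omega^2/8}\le e^{-1/4}$. ∎

We treat one row of the dynamics at a time. Let $u^*$ be the true row and $u_k$ the row sampled for episode $k$. Under PSRL we observe
$$y_t=\langle u^*,x_t\rangle+\xi_t^{(j)},\qquad x_t=M_ts_t,$$
where $M_t$ is determined before $s_t$ is drawn.

- In the quadratic system, $u^*$ is row $j$ of $\theta$, and $M_t$ stacks $I$ on the current feedback matrix.
- In the periodic system, $u^*$ is the first row of $A$, $y_t=s_t'^{(1)}-a_t$, and $M_t=I$.

In both cases $\|M_t\|\le1.2$ and $\mathbb E\|x_t\|^2\le Cn$ (Appendix A). We measure an error $u$ by
$$\rho_t(u)=\min\{1,\omega\|M_t^\top u\|\},$$
which is subadditive in $u$.

**Proposition 1 (Confidence at scale $1/\omega$).** There is $\beta\le CnL$ such that, with probability at least $1-4T^{-2}$,
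$$\sum_{t<t_k}\rho_t(u_k-u^*)^2\le\beta\qquad\text{for every episode }k.\tag{6}$$

*Proof.* Let $\mathcal N$ be a net of the possible rows at resolution $(n\omega T^4)^{-1}$, with $\log|\mathcal N|\le CnL$. Let $\hat u_k\in\mathcal N$ maximize
$$\sum_{t<t_k}\cos2\pi\omega\big(y_t-\langle u,x_t\rangle\big).$$
Condition on the true parameters and fix $u\in\mathcal N$. Put $\delta_t=2\pi\omega\langle u^*-u,x_t\rangle$ and
$$Y_t=1-\cos\delta_t,\qquad Z_t(u)=\cos(2\pi\omega\xi_t^{(j)})-\cos(2\pi\omega\xi_t^{(j)}+\delta_t).$$

Given the history through $x_t$, the mean of $Z_t$ is $\kappa Y_t\ge Y_t/2$. Also $Z_t^2\le2Y_t$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, the conditional mean of $e^{-Z_t/8}$ is at most $1-Y_t/32$. So $\exp\sum_t(Y_t/32-Z_t/8)$ is a supermartingale.

Next condition on the history just before $s_t$ is drawn, and let $g=M_t^\top(u^*-u)$. The innovation in $s_t$ has independent coordinates. They are either Gaussian or have law $\nu_\omega$, and both laws obey the last bound of Lemma 1. The conditional mean of $Y_t$ is therefore at least
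$$1-\exp\big(-\tfrac14\min\{1,\|2\pi\omega g\|^2\}\big)\ge\tfrac15\rho_t(u-u^*)^2 .$$
Since $e^{-y}\le1-0.4y$ on $[0,2]$, the process $\exp\sum_t(\rho_t(u-u^*)^2/13-Y_t)$ is also a supermartingale.

Fix $k$. By Markov's inequality and a union bound, with probability at least $1-T^{-3}$,
$$\sum_{t<t_k}\rho_t(u-u^*)^2\le52\sum_{t<t_k}Z_t(u)+CnL\qquad\text{for all }u\in\mathcal N.$$
The point $\hat u_k$ minimizes $\sum_{t<t_k}Z_t(u)$ over $\mathcal N$. At the net point nearest $u^*$, this sum is at most $\sum_t|\delta_t|$, whose mean is at most $CT^{-3}$. So the minimum is at most $C$ with probability at least $1-T^{-3}$.

For a suitable $\beta\le CnL$, we conclude that $\sum_{t<t_k}\rho_t(\hat u_k-u^*)^2\le\beta/4$ except with probability $2T^{-3}$. Given the history, including earlier samples, $u_k$ and $u^*$ have the same law. The same bound thus holds with $u_k$ in place of $u^*$. Subadditivity and a union bound over $k$ give (6). ∎

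### 5.1 Counting large errors

The next lemma is the eluder argument of [4, 1]. It remains valid for the truncated errors $\rho_t$. Write $\rho_t=\rho_t(u_k-u^*)$ when $t$ lies in episode $k$.

**Lemma 2 (Large errors are rare).** There is $d\le CnL$ such that, on the event (6), for every $\epsilon\in[1/T,1]$,
$$\#\{t:\rho_t\ge\epsilon\}\le(\beta/\epsilon^2+\tau)d .$$
Consequently $\sum_t\rho_t\le1+\tau d+2\sqrt{\beta dT}$.

*Proof.* Place the times with $\rho_t\ge\epsilon$, in order, into $\lfloor\beta/\epsilon^2\rfloor+\tau$ lists. Consider such a time $t$ in episode $k$, and let $\Delta=u_k-u^*$. At most $\tau-1$ lists contain a time from this episode. By (6), one of the other lists has $\sum_l\rho_l(\Delta)^2<\epsilon^2$. Append $t$ to that list.

Since $\epsilon\le1$, no term of this sum is truncated. Put $\eta=\epsilon/\omega$ and $W=\eta^2I+\sum_lM_lM_l^\top$, summing over the earlier members of the list. As $\|\Delta\|\le1$,
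$$\Delta^\top W\Delta\le2\eta^2\le2\|M_t^\top\Delta\|^2 .$$
Adding $M_tM_t^\top$ therefore multiplies $\det W$ by at least $3/2$. The total growth of this determinant is at most $(1+2T/\eta^2)^{3n}$, so each list has length at most $CnL$.

For the last claim, integrate $\min\{T,(\beta/\epsilon^2+\tau)d\}$ over $\epsilon\in[1/T,1]$. The range $\epsilon<1/T$ contributes at most $1$. ∎

## 6 Analysis

### 6.1 Quadratic costs

Let $F_t(\theta)$ be the optimal feedback matrix for the stage of the episode that contains time $t$. Define
$$J(\theta)=\sum_{t=1}^T\|a_t-F_t(\theta)s_t\|^2 .$$
Appendix A shows that, for the true parameter $\theta^*$,
$$\mathbb EJ(\theta^*)\le\mathrm{BR}(T,\pi)\le4\,\mathbb EJ(\theta^*).\tag{7}$$
It also shows that, for $\theta,\theta'\in\Theta$,
$$\|A+BF_t(\theta)\|\le0.6,\qquad\|A+BF_t(\theta')\|\le0.84,\qquad\|F_t(\theta)-F_t(\theta')\|_F\le6\|\theta-\theta'\|_F .\tag{8}$$

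*Proof of Theorem 1(a).* We use the decomposition of [3]. The sample $\theta_k$ has the same law as $\theta^*$. The expected regret of an episode is therefore the expected difference between the values of the sampled policy under $\theta_k$ and under $\theta^*$. Telescoping the Bellman equation gives
$$\mathrm{BR}(T,\pi^{PS})=\mathbb E\sum_t\big\langle(\theta^*-\theta_k)M_ts_t,\ P(\theta^*+\theta_k)M_ts_t\big\rangle,$$
where $k$ is the episode containing $t$, and $P\preceq2I$ is the next-stage Riccati matrix of $\theta_k$.

Given $\theta^*$ and $\theta_k$, (8) implies $\mathbb E[s_ts_t^\top]\preceq4I$ and $\|P(\theta^*+\theta_k)M_t\|\le3$. Apply Cauchy–Schwarz to each coordinate of the inner product. Each row contributes at most $12\,\mathbb E\sum_t\|M_t^\top(u_k-u^*)\|$.

Each of these norms is at most $1$, and hence at most $\mathbb 1\{\rho_t=1\}+\rho_t/\omega$. Proposition 1 and Lemma 2 give
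$$\mathrm{BR}(T,\pi^{PS})\le12n\Big[(\beta+\tau)d+\frac{1+\tau d+2\sqrt{\beta dT}}{\omega}+\frac4T\Big].$$
Substituting $\beta,d\le CnL$ proves the claim. ∎

For the lower bound we transfer a statement about Gaussian noise, proved in Appendix B. Put $\ell=n^{3/2}\sqrt T/160$.

**Proposition 2 (Lower bound for Gaussian noise).** Suppose the quadratic system has noise $N(0,I)$, with $\theta\sim\phi$ and $T\ge n^4$. For every algorithm,
$$\mathbb P\Big(J(\theta)\le\ell\ \text{ and }\ \sum_t\|s_t\|^2\le n^2T\Big)=o(1).$$

*Proof of Theorem 1(b).* Let $\pi$ be efficient. Define a tester that draws $\theta\sim\phi$ and runs $\pi$ without revealing $\theta$. It accepts if the run is aborted or if $J(\theta)>\ell$.

By Proposition 2, it accepts with probability $1-o(1)$ in the Gaussian world. By Theorem 3, it does so in the ripple world too. There the true parameter is $\tilde\theta=\theta+[D\ \ 0]$, which lies in $\Theta$ with probability $1-o(1)$ by (5). For the analysis, continue any aborted run to time $T$.

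If the energy is at most $n^2T$, then (8) gives, with probability $1-o(1)$,
$$\Big|\sqrt{J(\tilde\theta)}-\sqrt{J(\theta)}\Big|\le6\|D\|_F\,n\sqrt T\le6/n .$$

For the other case, write the dynamics as
$$s_t'=(\tilde A+BF_t(\tilde\theta))s_t+B(a_t-F_t(\tilde\theta)s_t)+\xi_t .$$
By (8), the bound $\|B\|\le1.1$ and the triangle inequality,
$$0.4\Big(\sum_t\|s_t\|^2\Big)^{1/2}\le1.1\sqrt{J(\tilde\theta)}+\sqrt\Xi ,$$
where $\Xi$ is the total squared norm of the innovations in $s_1,\dots,s_T$. Since $\mathbb E\,\Xi\le nT$, we have $\Xi\le n^2T/100$ with probability $1-o(1)$. Energy above $n^2T$ then forces $J(\tilde\theta)\ge n^2T/14>\ell$.

Hence $J(\tilde\theta)\ge(1-o(1))\ell$ with probability $1-o(1)$. By (5), the same holds when the true parameter is drawn from $\phi$. Now apply (7). ∎

Part (c) is proved in Appendix C.

### 6.2 Lipschitz rewards

*Proof of Theorem 2.* Let $u^*$ be the first row of $A$. The expected reward of the successor of $(s,a)$ is
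$$\tfrac12+\tfrac\kappa2\cos2\pi\omega(\langle u^*,s\rangle+a).$$
The action $a=-\langle u^*,s\rangle\bmod1/\omega$ maximizes this in every state. By backward induction it is optimal, and the value at stage $i$ is $r(s)+(\tau-i)(1+\kappa)/2$. Thus $K^*=\pi\kappa\omega\in[\omega,4\omega]$.

(a) The regret of PSRL at time $t$ is at most
$$\tfrac\kappa2\big(1-\cos2\pi\omega\langle u^*-u_k,s_t\rangle\big)\le\min\{1,\pi^2\omega^2\langle u^*-u_k,s_t\rangle^2\}.$$
Given the true and sampled parameters, $\mathbb E[s_ts_t^\top]\preceq CI$, so the conditional mean of this quantity is at most $C\rho_t^2$. Since $M_t=I$, (6) gives $\rho_t^2\le\beta/((k-1)\tau)$ in episode $k\ge2$. Summing over episodes gives regret at most $C(\tau+\beta(1+\log T))$.

(b) Let a tester draw $A$ from the prior and run $\pi$. It accepts with probability equal to the average reward obtained, and rejects if the run is aborted. Actions are bounded and the system is stable, so an abort has probability $o(1)$ in both worlds.

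In the Gaussian world each state is conditionally Gaussian with covariance $I$, so its mean reward is at most $(1+\zeta)/2$. By Theorem 3 and (5), the expected average reward of $\pi$ in the periodic system is at most $\frac12+o(1)$. The optimal policy earns mean reward at least $\frac12$ in initial states and at least $\frac34$ in all others. Its average is at least $\frac58$, so $\mathrm{BR}(T,\pi)\ge(\frac18-o(1))T$.

Part (c) is proved in Appendix C. ∎

## 7 Conclusion

On the systems above, the bounds of Osband and Van Roy greatly overstate the regret of exact posterior sampling. Under LWE, their powers of $T$ and $K^*$ correctly describe what can be achieved in polynomial time. This happens with stable linear dynamics and easy planning.

The results have limitations. The lower bounds are conditional, and the noise law is constructed for the purpose. We do not know whether a gap exists for log-concave noise. The regret of efficient algorithms in Theorem 1 is determined up to a constant, but the threshold in Theorem 2 is located only up to a power of $n$.

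## References

[1] I. Osband and B. Van Roy. Model-based reinforcement learning and the eluder dimension. NeurIPS, 2014.

[2] M. Strens. A Bayesian framework for reinforcement learning. ICML, 2000.

[3] I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.

[4] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[5] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.

[6] Y. Fan and Y. Ming. Model-based reinforcement learning for continuous control with posterior sampling. ICML, 2021.

[7] H. Flynn, J. Watson, I. Posner and J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.

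[8] H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.

[9] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[10] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

[11] D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

[12] N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

[13] D. Rohatgi and D. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

[14] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM, 2009.

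[15] B. Applebaum, D. Cash, C. Peikert and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.

[16] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.

[17] A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS, 2022.

[18] M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[19] J. Bootle, C. Delaplace, T. Espitau, P.-A. Fouque and M. Tibouchi. LWE without modular reduction and improved side-channel attacks against BLISS. ASIACRYPT, 2018.

[20] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. NeurIPS, 2025.

[21] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

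## A Estimates for the linear systems

For $\theta\in\Theta$, the singular values of $A$ lie in $[0.4,0.6]$, and those of $B$ lie in $[0.9,1.1]$. In the quadratic system, the optimal value at stage $i$ is $-s^\top P_is$ plus a constant. The Riccati recursion has $P_{\tau+1}=0$, $P_\tau=I$, and $G_\tau=0$, $F_\tau=0$. For $i<\tau$,
$$H_i=(P_{i+1}^{-1}+BB^\top)^{-1},\qquad G_i=H_iA,\qquad F_i=-B^\top G_i,\qquad P_i=I+A^\top H_iA .$$
By induction, $I\preceq P_i\preceq2I$ and $I/2.21\preceq H_i\preceq I$. For $i<\tau$, the singular values of $G_i$ therefore lie in $[1/6,0.6]$. Also $\|F_i\|\le0.66$, so $\|M_t\|\le1.2$.

Completing the square, action $a$ at stage $i$ loses
$$(a-F_is)^\top(I+B^\top P_{i+1}B)(a-F_is)$$
relative to the optimal action. The middle matrix lies between $I$ and $4I$, which proves (7).

For $i<\tau$ we have $A+BF_i=P_{i+1}^{-1}H_iA$. This has norm at most $0.6$, as does $A+BF_\tau=A$. Applying the same controller to another parameter in $\Theta$ changes the closed-loop matrix by at most $0.2\cdot1.2$. This proves the first two bounds in (8).

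For the third, let $\delta=\|\theta-\theta'\|_F$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ and the recursion give
$$\|H_i-H_i'\|_F\le\|P_{i+1}-P'_{i+1}\|_F+2.2\delta,\qquad\|P_i-P_i'\|_F\le0.36\|H_i-H_i'\|_F+1.2\delta .$$
By induction, $\|P_i-P_i'\|_F\le3.2\delta$ and $\|H_i-H_i'\|_F\le5.4\delta$. Hence $\|F_i-F_i'\|_F\le(0.6+0.66\cdot5.4+1.1)\delta\le6\delta$.

Under any of these controllers, $\mathbb E[s_ts_t^\top]\preceq I/(1-0.84^2)\preceq4I$. In the periodic system, $s_t$ is a centered noise term with covariance at most $2I$, plus an action term of norm at most $2.5$. So $\mathbb E[s_ts_t^\top]\preceq CI$ under every policy.

**Lemma 3 (Excitation).** Let $z_t=\mu_t+\eta_t$ have dimension at most $3n$, with $\mu_t$ predictable. Suppose that, given the past, $\eta_t$ has independent centered $1$-sub-Gaussian coordinates and covariance $\Sigma_t$. For fixed matrices with $\|G_t\|\le1$,
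$$\sum_tG_tz_tz_t^\top G_t^\top\succeq\sum_tG_t\Sigma_tG_t^\top+R,$$
where $R$ is a sum of martingale differences. The $t$th difference has conditional mean squared Frobenius norm at most $C(n\|\mu_t\|^2+n^2)$.

*Proof.* Drop the positive semidefinite term $G_t\mu_t\mu_t^\top G_t^\top$. Take as the $t$th difference $G_t(\mu_t\eta_t^\top+\eta_t\mu_t^\top+\eta_t\eta_t^\top-\Sigma_t)G_t^\top$. The bound follows from $\mathbb E\|\eta_t\|^2\le3n$ and $\mathbb E\|\eta_t\|^4\le Cn^2$. ∎

## B The lower bound for Gaussian noise

The rate in Proposition 2 is that of [9], and the use of surplus inputs follows [10]. We give a direct proof because we need a bound in probability, for episodes and for the prior $\phi$.

We may replace $\phi$ by the untruncated Gaussian, at a cost of $o(1)$. Let $\mathcal E(\theta)$ be the event that
$$\theta\in\Theta,\qquad J(\theta)\le\ell,\qquad\sum_tG_t(\theta)s_ts_t^\top G_t(\theta)^\top\succeq\frac T{80}I .$$

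*Step 1: bounded energy implies the third condition.* Fix $\theta\in\Theta$. At least half of the steps have stage $i<\tau$, so $\sum_tG_tG_t^\top\succeq(T/72)I$. Apply Lemma 3 to $s_t=\mu_t+\eta_t$, and stop the martingale before $\sum_t\|\mu_t\|^2$ exceeds $4n^2T$. The stopped martingale has $\mathbb E\|R\|_F^2\le Cn^3T=o(T^2)$.

With probability $1-o(1)$ we have $\sum_t\|\eta_t\|^2\le n^2T$. If the energy is also at most $n^2T$, the martingale is never stopped. The event in Proposition 2 is therefore contained in $\mathcal E(\theta)$, up to probability $o(1)$.

*Step 2: two posterior draws cannot both have small $J$.* Let $\theta'$ be a draw from the posterior given the whole trajectory, conditionally independent of $\theta$. By Jensen's inequality,
$$\mathbb P(\mathcal E(\theta))^2\le\mathbb P\big(\mathcal E(\theta)\cap\mathcal E(\theta')\big).$$
Let $\Pi$ project onto $\ker B$, which has dimension $n$. Since $\Pi F_t(\theta)=0$, the event $\mathcal E(\theta)$ gives $\sum_t\|\Pi a_t\|^2\le\ell$. If $\mathcal E(\theta')$ also holds, then $\sum_t\|\Pi B'^\top G_t(\theta')s_t\|^2\le4\ell$. The third condition for $\theta'$ now gives
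$$\|B'\Pi\|_F^2\le\frac{320\,\ell}T=\frac{n^3}{80\,\ell}.\tag{9}$$

Condition on $\theta$ and the trajectory, with $\mathcal E(\theta)$ holding. The rows of $\theta'$ are independent Gaussians with covariance $\Lambda^{-1}$, where
$$\Lambda=\lambda I+\sum_tx_tx_t^\top,\qquad x_t=(s_t,a_t).$$
The compression of $\Lambda$ to $\{0\}\times\ker B$ has trace at most $\lambda n+\ell$, which is at most $2\ell$ for large $n$. This space therefore has a subspace of dimension at least $n/2$ whose unit vectors satisfy $v^\top\Lambda v\le4\ell/n$. By Cauchy–Schwarz they also satisfy $v^\top\Lambda^{-1}v\ge n/(4\ell)=:\varsigma^2$.

Project the rows of $\theta'$ onto this subspace. The result is a Gaussian vector of dimension $p\ge n^2/2$ with covariance at least $\varsigma^2I$. Inequality (9) forces its squared norm to be at most $p\varsigma^2/10$. Its density is at most $(2\pi\varsigma^2)^{-p/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/p)^{p/2}$. So (9) has conditional probability at most $(e/10)^{p/2}=o(1)$. Hence $\mathbb P(\mathcal E(\theta))=o(1)$. ∎

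## C An efficient algorithm

We use certainty equivalence, as in [8, 9].

1. For the first $N=\lceil\sqrt{nT}\rceil$ steps, play independent actions from $N(0,I)$.
2. Compute the least squares estimate $\hat\theta$ over the convex set $\Theta$.
3. Follow the optimal controller for $\hat\theta$.

Step 2 is a convex program, solvable in polynomial time to exponentially small error.

*Proof of Theorem 1(c).* During step 1, $\mathbb E\|x_t\|^2\le Cn$, so by (7) its regret is at most $CnN$. Lemma 3 gives $\sum_{t\le N}x_tx_t^\top\succeq\frac N2I+R$, with $\mathbb E\|R\|_F^2\le Cn^2N$. The martingale $S=\sum_{t\le N}\xi_tx_t^\top$ also has $\mathbb E\|S\|_F^2\le Cn^2N$.

Let $\Delta=\hat\theta-\theta^*$, so that $\|\Delta\|\le0.2$. Optimality of $\hat\theta$ gives $\sum_t\|\Delta x_t\|^2\le2\langle\Delta,S\rangle$. Therefore
$$\tfrac N2\|\Delta\|_F^2\le2\|\Delta\|_F\|S\|_F+\|\Delta\|\,\|\Delta\|_F\|R\|_F,\qquad\text{and so}\qquad\mathbb E\|\Delta\|_F^2\le Cn^2/N.\tag{10}$$

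Condition on $\theta^*$ and the data from step 1. By (8), each later state is a geometrically decaying transient plus a centered term with covariance at most $4I$. By (7) and (8), step 3 has regret at most $Cn+CT\,\mathbb E\|\Delta\|_F^2$. The total is at most $C(nN+n^2T/N)\le Cn^{3/2}\sqrt T$. ∎

*Proof of Theorem 2(c).* Put $N=\lceil\omega n\sqrt T\rceil$. If $N\ge T$, the claim is trivial. Otherwise play $a=0$ for $N$ steps, estimate $A$ by least squares over $\{\|A-\frac12I\|\le0.1\}$, and follow the optimal policy of the estimate.

Inequality (10) holds with $x_t=s_t$. Use the one-step regret bound of Section 6.2. The transient contributes at most $C\log(n\omega)$, and the rest contributes at most $C\omega^2T\,\mathbb E\|\Delta\|_F^2$. The total regret is at most
$$N+C\log(n\omega)+C\omega^2n^2T/N\le C\omega n\sqrt T\le CK^*n\sqrt T. \qquad ∎$$
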